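# The Exact Convergence Rate of Blackwell Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell value iteration solves a discounted Markov decision process (MDP) by running regret matching at every state. Li, Peng and Zhu showed that its averaged $Q$-tables converge. We determine its worst-case error after $n$ rounds, up to absolute constants. With $A$ actions and effective horizon $H$, the error is of order $\sqrt A\,H^2/n$ from the zero table and $\sqrt A\,H^{5/2}/n$ from an arbitrary table. These rates hold for the averaged table, the last table and the last policy. The exponent $5/2$ cannot be lowered by any strategy that ranks actions by cumulative regret, whatever its norm, regularizer or learning rates. One parameter-free Blackwell strategy is optimal in this class for both initializations.

## I. Introduction

Dynamic programming and online learning treat the past differently. Value iteration discards each table after using it, whereas a no-regret learner usually keeps the sum of all the payoffs it has seen. Blackwell value iteration, studied by Li, Peng and Zhu [1], combines the two. It places a Blackwell strategy [2] at each state of an MDP and feeds it the successive $Q$-tables. Proposition 1 of [1] states that the averaged table converges to $Q^*$, and the authors note that many other strategies could replace regret matching. This leaves open how fast the method is, and how much a different strategy can gain.

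The closest analysis is that of Kash, Sullins and Hofmann [3], who introduced the same recursion for no-absolute-regret learners. Combined with standard regret bounds, their argument gives a rate of $n^{-1/2}$ for the averaged table. Liu, Li and Wei [4] study a related mirror descent scheme, in which the policy sees a table *before* backing it up. With a large enough step size, they obtain policy loss $O(H^2/n)$ from any initialization in $[0,H]$. We borrow their use of monotone iterates, and we show that their guarantee fails for the update order of [1].

Several of our tools come from learning in games. Regret matching has a one-step improvement property [5], [6]. Recent papers use that improvement to control the regret norm, and hence to bound regret in potential games [7], [8]. Our upper bound from the zero table adapts this argument. Long memory is also known to slow the last iterate in games [6], [9]. One of our examples uses the classical random-sign adversary for expert advice [10].

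We make two contributions:

1. We prove $O(1/n)$ bounds for the $\ell_p$ family of Blackwell strategies. The sharp bound for arbitrary tables comes from an improvement inequality over whole time windows.
2. We construct deterministic MDPs that match these bounds, and we prove a lower bound for every *leader-respecting* strategy (Definition 1).

The table gives the resulting worst-case errors. Each entry, capped at $H$, is exact up to absolute constants for all $A\ge3$, $H\ge40$ and $n\ge1$.

| Strategy | $Q_0=0$ | Arbitrary $Q_0$ |
|---|---|---|
| Regret matching | $\sqrt A\,H^2/n$ | $\sqrt A\,H^{5/2}/n$ |
| $\ell_p$ regret matching, $2\le p\le2\ln A$ | $A^{1/p}H^2/n$ | $A^{1/p}\sqrt{\min\{p,H\}}\,H^{5/2}/n$ |
| Best leader-respecting strategy | $H^2/n$ | $\sqrt{\min\{\ln A,H\}}\,H^{5/2}/n$ |

Section II fixes notation, Section III states the bounds, and Section IV describes the hard examples. Section V concludes. All proofs appear in the supplementary material that follows it.

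## II. Background

### A. Markov Decision Process

Let $\langle\mathcal S,\mathcal A,\mathbb P,r,\gamma\rangle$ be a finite MDP with rewards in $[0,1]$. Write $A=|\mathcal A|$ and $H=1/(1-\gamma)$. The value of a policy is $V^\pi=\mathbb E\sum_{k\ge0}\gamma^kr(s_k,a_k)$, and $V^*,Q^*$ are the optimal values. Inequalities, powers, absolute values and positive parts of vectors are taken entrywise.

### B. Blackwell Approachability

Starting from a table $Q_0$ with entries in $[0,H]$, Blackwell value iteration computes

$$V_k(s)=\langle\pi_k(s),Q_k(s)\rangle,\qquad Q_{k+1}=r+\gamma\mathbb PV_k. \tag{1}$$

All iterates stay in $[0,H]$. The vector payoff of the Blackwell game at $s$ and the cumulative regret are

$$u_k(s)=Q_k(s)-V_k(s)\mathbf 1,\qquad R_k(s)=\sum_{j<k}u_j(s).$$

A *strategy* is a deterministic rule that computes the distribution $\pi_k(s)$ from $Q_0(s),\dots,Q_{k-1}(s)$. It may depend on $\gamma$, $A$ and the final round $n$.

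For $p\ge2$, approaching the nonpositive orthant in the $\ell_p$ norm gives the strategy [10], [11]

$$\pi_k(s)\propto\big(R_k(s)^+\big)^{p-1}. \tag{$\mathrm{RM}_p$}$$

We take $\pi_k(s)$ uniform when $R_k(s)^+=0$. The case $p=2$ is the regret matching used in [1].

**Definition 1 (Leader-Respecting Strategy).** A strategy is *leader-respecting* if $\pi_k(s,a)>1/2$ occurs only when $a$ is the unique maximizer of $R_k(s,\cdot)$.

This holds whenever $R_k(s,a)\le R_k(s,a')$ implies $\pi_k(s,a)\le\pi_k(s,a')$. The class therefore contains $\mathrm{RM}_p$, and follow-the-leader with uniform tie-breaking. It also contains follow-the-regularized-leader with any permutation-invariant strictly convex regularizer and any positive, possibly adaptive, learning rates.

The *three errors* at round $n$ are

$$\Big\|Q^*-\frac1n\sum_{k<n}Q_k\Big\|_\infty,\qquad \|Q^*-Q_n\|_\infty,\qquad \|V^*-V^{\pi_n}\|_\infty.$$

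Each is at most $H$. Below, $c$ and $C$ denote positive absolute constants.

## III. Blackwell Value Iteration

### A. Upper Bounds: Bounded Regret

Throughout this subsection every state runs $\mathrm{RM}_p$, and $\gamma\ge1/2$. We omit the state when it is fixed, and put

$$\alpha=A^{1/p},\qquad\rho_k=\|R_k^+\|_p,\qquad g_k=\langle\pi_{k+1},u_k\rangle,\qquad\kappa=\|Q_0\|_\infty.$$

We start from the observation that, over any window ending at the present round, the current policy does at least as well as the policies actually played.

**Lemma 1.** *The sequence $\rho_k$ is nondecreasing, and $\rho_{k+1}-\rho_k\le\alpha g_k$. Moreover, $\langle\pi_k,R_k-R_j\rangle\ge0$ for all $j\le k$.*

Windows of length one show that the tables nearly increase. To use longer windows, define for any sequence $f_k$ the moving average

$$\tilde f_0=0,\qquad \tilde f_{k+1}=\gamma\tilde f_k+(1-\gamma)f_k.$$

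Let $\varepsilon_k=k\gamma^{k-1}$, so that $\sum_k\varepsilon_k=H^2$.

**Lemma 2.** *For every $k\ge0$:*

*(a) $Q_{k+1}-Q_k\ge-\kappa\gamma^k$ and $V_{k+1}-V_k\ge g_k-\kappa\gamma^k$.*

*(b) $\langle\pi_k,\tilde u_k\rangle\ge0$, $\ \tilde Q_k-Q_k\le\varepsilon_k$ and $\tilde V_k-V_k\le\varepsilon_k$.*

Part (b) splits each payoff sequence into a trend of total variation $O(H)$ and a remainder of total mass $O(H^2)$. The next lemma shows that the entire run then costs no more regret than $O(H)$ adversarial rounds.

**Lemma 3.** *At every state and every round,*

$$\rho_n\le11\,\alpha\sqrt{\min\{p,H\}}\,H^{3/2}.$$

*If $Q_0=0$, then $\rho_n\le\alpha H$.*

Passing from regret to error costs one more factor of $H$.

**Proposition 1.** *Let $p\ge2$, $\gamma\ge1/2$ and $n\ge1$. On every MDP, the three errors of $\mathrm{RM}_p$ are at most*

$$CA^{1/p}\sqrt{\min\{p,H\}}\;H^{5/2}/n.$$

*If $Q_0=0$, they are at most $CA^{1/p}H^2/n$.*

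### B. Lower Bounds: The Cost of Memory

For $p=2\ln A$ the factor $A^{1/p}$ equals $\sqrt e$. Our main lower bound says that no leader-respecting strategy improves on this choice by more than a constant.

**Proposition 2.** *Let $A\ge3$, $H\ge40$ and $n\ge1$, and fix a leader-respecting strategy.*

*(a) There is a deterministic MDP on which, from $Q_0=0$, all three errors are at least $c\min\{H,\,H^2/n\}$.*

*(b) There are a deterministic MDP and a table $Q_0$ for which all three errors are at least*

$$c\min\Big\{H,\ \sqrt{\min\{\ln A,H\}}\;H^{5/2}/n\Big\}.$$

For smaller $p$, and in particular for regret matching, the extra dependence on $A$ is unavoidable.

**Proposition 3.** *Let $A\ge3$, $H\ge40$, $n\ge1$ and $2\le p\le2\ln A$. For $\mathrm{RM}_p$, the bounds in Proposition 2(a) and (b) can be replaced, respectively, by*

$$c\min\big\{H,\ A^{1/p}H^2/n\big\}\qquad\text{and}\qquad c\min\Big\{H,\ A^{1/p}\sqrt{\min\{p,H\}}\;H^{5/2}/n\Big\}.$$

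All the hard MDPs have the following form.

**Definition 2 (Trap).** A *trap* with parameters $\mu,\delta>0$ is a deterministic MDP with a distinguished state $x$. One action $\star$ stays at $x$ and pays $r_\star=\mu/H+\delta$. Every other action at $x$ is an *exit*: it starts a path that never returns and has discounted return at most $\mu$. At the remaining states, all actions are identical.

In a trap, $V^*(x)=Q^*(x,\star)=\mu+H\delta$. However, a learner that takes exits at least half the time sees only $2\delta$ of this advantage. Write $\beta_k=\pi_k(x,\star)$.

**Lemma 4.** *Suppose that $Q_0(x,\star)\le\mu$ and that, for all $j<k$,*

$$\beta_j\le\tfrac12,\qquad\sum_{a\ne\star}\pi_j(x,a)\big(Q_j(x,a)-\mu\big)\le0. \tag{2}$$

*Then $Q_j(x,\star)\le\mu+2\delta$ for $j\le k$, and $V_j(x)\le\mu+\delta$ for $j<k$. If (2) holds for all $j\le n$, the three errors at round $n$ are at least $(H-2)\delta$.*

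An exit with a cumulative lead of $B$ therefore keeps its lead for order $B/\delta$ rounds. Taking $\delta$ of order $B/n$ gives an error of order $HB/n$, so it remains to create a large lead.

## IV. Examples

Let $G_k=\sum_{j<k}\gamma^j$. In each example, $\delta$ depends on $n$ and is specified in the proof.

**Example 1 (Early Rewards).** Let $Q_0=0$ and $h=\lfloor H/2\rfloor$. Every exit pays $1$ for $h$ steps and nothing afterwards. Set $\mu=G_h$.

**Example 2 (Noise Stored in the Initial Table).** Choose an integer $L$ with $1\le L\le\min\{\log_2(A-1),H/2\}$. Put

$$\tau=\lfloor H/(2L)\rfloor,\qquad T=L\tau,\qquad\mu=H/2.$$

All rewards other than $r_\star$ equal $1/2$. Exit $a$ passes through states $y_{a,1},\dots,y_{a,T}$ and then enters an absorbing state. Given numbers $|\xi_j(a)|\le H/4$, set

$$Q_0(x,\star)=0,\qquad Q_0(y_{a,j},\cdot)=\mu+\gamma^{-j}\xi_j(a).$$

All other entries equal $\mu$. Since $\gamma^T\ge1-T/H\ge1/2$, the entries lie in $[0,H]$. Recursion (1) gives $Q_k(x,a)=\mu+\xi_k(a)$ for every exit, where $\xi_k=0$ for $k=0$ and for $k>T$.

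Label the exits by vectors $\sigma(a)\in\{\pm1\}^L$, using each label at least $\ell=\lfloor(A-1)/2^L\rfloor$ times. Let $i(k)=\lceil k/\tau\rceil$. Let $m_k$ be the mean of $\sigma_{i(k)}(a)$ under $\pi_k(x)$ conditioned on taking an exit, with $m_k=0$ if $\beta_k=1$. For signs $\omega_1,\dots,\omega_T\in\{\pm1\}$, define

$$\xi_k(a)=\frac H8\,\omega_k\big(\sigma_{i(k)}(a)-m_k\big).$$

This recursive definition is valid because $\pi_k(x)$ depends on the noise only through $\xi_1,\dots,\xi_{k-1}$. The centering makes the second condition in (2) an equality. Thus the learner collects none of the noise, while the best exit collects

$$Y_k=\max_{a\ne\star}\sum_{j\le k}\xi_j(a).$$

**Lemma 5.** *There is a number $B\ge H^{3/2}\sqrt L/28$, depending only on $H$ and $L$, with the following property. For every strategy and every $\delta$, some choice of signs gives $Y_T\ge B$ and $Y_k\ge0$ for all $k\le T$.*

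**Example 3 (Overshoot).** Let $Q_0=0$, $h=\lfloor H/12\rfloor$ and $b=1/5$. Put

$$\Sigma=\sum_{k<h}G_k,\qquad t=\frac12+\frac{hG_h-1}{2\Sigma},\qquad\mu=\Big(t+\frac12\Big)bG_h.$$

One exit, the *decoy*, pays $b$ for $h$ steps. The other $A-2$ exits are *late*: they pay $b/2$ for $h$ steps and then $tb\gamma^{-h}$ for $h$ more steps. No exit pays anything afterwards.

The choice of $t$ brings the regrets of the late exits to just below zero at round $2h$. In the next round they all jump to order $H$, which forces $\rho_k$ to order $\alpha H$.

**Remark 1 (Irreducibility).** The irreducibility assumed in [1] does not help strategies that depend only on the vectors $u_j$. For $H>40$, build an example for a slightly smaller discount $\gamma_0$, and mix its transitions with the uniform distribution with weight $1-\gamma_0/\gamma$. Under discount $\gamma$, this adds to each of $Q_k,Q^*,V^\pi$ a constant of size at most $(\gamma-\gamma_0)H^2$. The policies are unchanged, and the errors change by arbitrarily little.

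**Remark 2 (Forgetting).** Definition 1 cannot be replaced by the no-regret property alone. Let $\pi_{k+1}$ be greedy for $Q_k$, switching permanently to regret matching if some regret exceeds $2H^2$. This strategy has no regret.

On an MDP, greedy play has $g_k\ge0$, so the proof of Lemma 2(a) applies. It gives $R_n\le\sum_kg_k\le2H^2$, so the switch never occurs. The numbers $e_k=\max(Q^*-Q_k)$ then satisfy $e_{k+2}\le\gamma e_k+H\gamma^{k+1}$. Since also $Q_k\le Q^*+H\gamma^k$, the last table converges geometrically.

## V. Conclusion

The convergence of Blackwell value iteration can be strengthened to a $1/n$ rate for the last table and policy, and no leader-respecting strategy is faster in the worst case. An unfavorable initial table raises the horizon exponent from $2$ to $5/2$. Changing the norm removes the polynomial dependence on $A$ but leaves these exponents intact.

Our lower bounds require at least three actions, and they do not cover rules that clip or discount regrets. We make no claim about the sampled algorithm, Blackwell $Q$-learning.

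## Supplementary Material

### A. Proof of Lemma 1

Write $\theta_k=R_k^+$. If $\rho_k>0$, the convex function $R\mapsto\|R^+\|_p$ has, at $R_k$, the gradient

$$(\theta_k/\rho_k)^{p-1}=c_k\pi_k,\qquad1\le c_k\le\alpha. \tag{3}$$

The bounds on $c_k$ hold because the gradient has unit $\ell_{p/(p-1)}$ norm. By convexity, for every $j$,

$$\rho_k-\rho_j\le c_k\langle\pi_k,R_k-R_j\rangle. \tag{4}$$

Taking $j=k+1$ and using $\langle\pi_k,u_k\rangle=0$ shows that $\rho_k$ is nondecreasing.

If $\rho_k=0$, it follows that $\pi_0,\dots,\pi_k$ are all uniform. In that case set $c_k=1$, and note that both sides of (4) vanish for $j\le k$. The remaining claims follow from (4) with $j=k-1$ and with $j\le k$. ∎

### B. Proof of Lemma 2

(a) Clearly $Q_1-Q_0\ge-\kappa$. The claim follows by induction from $g_k\ge0$ and the identities

$$V_{k+1}-V_k=g_k+\langle\pi_{k+1},Q_{k+1}-Q_k\rangle,\qquad Q_{k+2}-Q_{k+1}=\gamma\mathbb P(V_{k+1}-V_k).$$

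(b) The weights in $\tilde u_k=(1-\gamma)\sum_{j<k}\gamma^{k-1-j}u_j$ increase with $j$. Hence $\tilde u_k$ is a nonnegative combination of the vectors $R_k-R_j$ with $j<k$. Lemma 1 gives $\langle\pi_k,\tilde u_k\rangle\ge0$, or equivalently

$$\tilde V_k-V_k\le\langle\pi_k,\tilde Q_k-Q_k\rangle.$$

So the bound on $\tilde Q_k-Q_k$ implies the bound on $\tilde V_k-V_k$. The former holds at $k=0$. Averaging (1) gives

$$\tilde Q_{k+1}=(1-\gamma)\gamma^kQ_0+(1-\gamma^k)r+\gamma\mathbb P\tilde V_k.$$

Therefore, by induction,

$$\tilde Q_{k+1}-Q_{k+1}=\gamma^k\big((1-\gamma)Q_0-r\big)+\gamma\mathbb P(\tilde V_k-V_k)\le\gamma^k+\gamma\varepsilon_k=\varepsilon_{k+1}.\qquad∎$$

### C. Proof of Lemma 3

Summing Lemma 2(a) gives

$$\sum_kg_k\le H(1+\kappa). \tag{5}$$

By Lemma 1, $\rho_n\le\alpha H$ when $Q_0=0$, and $\rho_n\le2\alpha H^2$ in general. It remains to show that $\rho_n\le11\alpha\sqrt p\,H^{3/2}$.

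*Step 1: The remainder has small total mass.* Define

$$N_k=u_k-\tilde u_k=H(\tilde u_{k+1}-\tilde u_k),\qquad\zeta_k=\varepsilon_k+V_k-\tilde V_k.$$

Lemma 2(b) gives

$$\zeta_k\ge0,\qquad N_k\ge-\zeta_k\mathbf 1,\qquad\sum_{k<n}\zeta_k\le H^2+H\tilde V_n\le2H^2. \tag{6}$$

We also have three estimates:

- $\langle\pi_k,N_k\rangle=-\langle\pi_k,\tilde u_k\rangle\le0$.
- Since $\gamma N_k=u_k-\tilde u_{k+1}$, we have $\langle\pi_{k+1},N_k\rangle\le g_k/\gamma$. By (5) and $H\ge2$, these bounds sum to at most $3H^2$.
- $\sum_{k<n}N_k=H\tilde u_n\le H^2\mathbf 1$.

Put $\nu_k=\pi_k+\pi_{k+1}+\mathbf 1/A$, a vector of total mass $3$. As $|N_k|\le N_k+2\zeta_k\mathbf 1$, we obtain

$$\sum_{k<n}\langle\nu_k,|N_k|\rangle\le3H^2+H^2+12H^2=16H^2. \tag{7}$$

*Step 2: The gradient moves little relative to $\nu_k$.* The convex function $\frac12\|R^+\|_p^2$ has gradient $F_k=\rho_kc_k\pi_k$ at $R_k$. We claim that

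$$|F_{k+1}-F_k|\le2p\alpha^2H\,\nu_k. \tag{8}$$

This is trivial if $\rho_{k+1}=0$. Otherwise let $\lambda=\rho_k/\rho_{k+1}\in[0,1]$, and write

$$F_{k+1}-F_k=\frac{\theta_{k+1}^{p-1}-\theta_k^{p-1}}{\rho_{k+1}^{p-2}}-(\lambda-\lambda^{p-1})\rho_{k+1}c_k\pi_k.$$

We have $0\le\lambda-\lambda^{p-1}\le p(1-\lambda)$ and $\rho_{k+1}-\rho_k\le\|u_k\|_p\le\alpha H$. So the second term has absolute value at most $p\alpha^2H\pi_k$.

By the mean value theorem, the first term has absolute value at most $pHw^{p-2}$, where $w=\max\{\theta_k,\theta_{k+1}\}/\rho_{k+1}$. By (3), $w^{p-1}\le\alpha(\pi_k+\pi_{k+1})$. Treating the entries of $w$ above and below $1/\alpha$ separately, and using $\alpha^p=A$, we get

$$w^{p-2}\le\alpha w^{p-1}+\alpha^{2-p}\mathbf 1\le\alpha^2\nu_k.$$

This proves (8).

*Step 3: Summation.* Convexity and $\langle F_k,u_k\rangle=0$ give

$$\tfrac12\rho_n^2\le\sum_{k<n}\langle F_{k+1}-F_k,N_k\rangle+\sum_{k<n}\langle F_{k+1}-F_k,\tilde u_k\rangle.$$

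By (7) and (8), the first sum is at most $32p\alpha^2H^3$. Summation by parts turns the second into

$$\langle F_n,\tilde u_n\rangle-\frac1H\sum_{k<n}\langle F_{k+1},N_k\rangle.$$

For $k\le n$ we have $F_k\ge0$ and $\|F_k\|_1\le\alpha\rho_n$, so (6) bounds this expression by $3\alpha H\rho_n$. Thus $\rho_n^2\le64p\alpha^2H^3+6\alpha H\rho_n$. Since $pH\ge4$,

$$\rho_n\le8\alpha\sqrt p\,H^{3/2}+6\alpha H\le11\alpha\sqrt p\,H^{3/2}.\qquad∎$$

### D. Proof of Proposition 1

Let $\Lambda$ be the applicable bound in Lemma 3. Put

$$K=H(H+\Lambda),\qquad D_n=\sum_{k<n}(Q^*-Q_k),\qquad E_n=\sum_{k<n}(V^*-V_k).$$

Induction in (1) gives $Q_k\le Q^*+\kappa\gamma^k$ and $V_k\le V^*+\kappa\gamma^k$. Hence $D_n,E_n\ge-H^2$. If $a^*$ is optimal at $s$, then

$$E_n(s)=D_n(s,a^*)+R_n(s,a^*),\qquad D_{n+1}=Q^*-Q_0+\gamma\mathbb PE_n.$$

It follows that $\max E_{n+1}\le\Lambda+H+\gamma\max E_n$. Therefore $\|E_n\|_\infty,\|D_n\|_\infty\le K$, and the averaged error is at most $K/n$.

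By Lemma 2(a), $Q_n\ge Q_k-\kappa H\gamma^{n/2}$ for $n/2\le k\le n$. Averaging over these indices, of which there are at least $n/2$, gives

$$Q^*-Q_n\le4K/n+\kappa H\gamma^{n/2}.$$

The same argument gives the same bound for $V^*-V_n$. With $\mathbb P^{\pi_n}$ the state transition matrix of $\pi_n$,

$$V^{\pi_n}-V_n=(I-\gamma\mathbb P^{\pi_n})^{-1}\langle\pi_n,Q_{n+1}-Q_n\rangle\ge-\kappa H\gamma^n.$$

So all three errors are at most $4K/n+2\kappa H\gamma^{n/2}$.

The last term vanishes if $Q_0=0$. Otherwise, for $n\ge H^{3/2}$, it is at most

$$2H^2e^{-n/(2H)}\le16H^4/n^2\le16H^{5/2}/n.$$

For $n<H^{3/2}$, the trivial bound $H$ is already at most $H^{5/2}/n$. ∎

### E. Proof of Lemma 4

If $Q_j(x,\star)\le\mu+2\delta$, then (2) gives $V_j(x)\le\mu+2\delta\beta_j\le\mu+\delta$. Consequently,

$$Q_{j+1}(x,\star)=\mu/H+\delta+\gamma V_j(x)\le\mu+2\delta.$$

This proves the first claim. Since $Q^*(x,\star)=\mu+H\delta$, it also gives both table errors.

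For the policy, $z=V^{\pi_n}(x)-\mu$ satisfies $z\le\beta_n(\delta+\gamma z)$. As $\beta_n\le1/2$, we get $z\le\delta$. ∎

### F. Proof of Lemma 5

Let $z_k\in\mathbb Z^L$ have $i$th entry equal to the sum of the $\omega_j$ with $j\le k$ and $i(j)=i$. Because every label occurs,

$$Y_k=\frac H8\Big(\|z_k\|_1-\sum_{j\le k}\omega_jm_j\Big).$$

Take the signs independent and uniform. Each $m_j$ depends only on earlier signs, so $B:=\mathbb EY_T=\frac H8\mathbb E\|z_T\|_1$.

A sum $W$ of $\tau$ independent signs has $\mathbb EW^2=\tau$ and $\mathbb EW^4\le3\tau^2$. Hölder's inequality then gives $\mathbb E|W|\ge\sqrt{\tau/3}$. Since $\tau\ge H/(4L)$,

$$B\ge\frac H8\sqrt{LH/12}\ge H^{3/2}\sqrt L/28.$$

The sequence $X_k=\mathbb E[Y_T\mid\omega_1,\dots,\omega_k]$ is a martingale with $X_0=B$. Choose the signs one at a time so that $X_k\ge B$ throughout. Then $Y_T=X_T\ge B$. Moreover,

$$B\le X_k\le Y_k+\frac H8\mathbb E\|z_T-z_k\|_1\le Y_k+B.$$

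The middle step is the triangle inequality. The last is Jensen's inequality, since $z_k$ is centered and independent of $z_T-z_k$. Hence $Y_k\ge0$. ∎

### G. Proof of Proposition 2

From now on, all quantities refer to the state $x$. The second condition in (2) holds in all three examples. By Lemma 4, it suffices to show that $\beta_k\le1/2$ for $k\le n$. This is true at $k=0$ because $R_0=0$.

(a) Use Example 1 with $\delta=\min\{1/4,\,h/(8n)\}$, so that $r_\star\le3/4$. Let $d_j=Q_j(\star)-G_{\min\{j,h\}}$. For every exit $a$,

$$R_k(\star)-R_k(a)=\sum_{j<k}d_j.$$

We have $d_0=0$ and, inductively for $j<h$,

$$d_{j+1}=r_\star-1+\gamma\beta_jd_j\le-\tfrac14.$$

Thus $\beta_k\le1/2$ for $k\le h+1$. For $h+1<k\le n$, induction and Lemma 4 give $\sum_{j<k}d_j\le-h/4+2\delta n\le0$, so again $\beta_k\le1/2$.

(b) Use Example 2 with the signs of Lemma 5 and any $\delta\le1/10$. If $k\ge1$ and $\beta_j\le1/2$ for $j<k$, Lemma 4 gives

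$$\max_{a\ne\star}R_k(a)-R_k(\star)\ge Y_{\min\{k-1,T\}}+\frac H2-2\delta(k-1). \tag{9}$$

For $k\le T+1$ the right side is positive. For $T+1<k\le n$ it is at least $B-2\delta n$. The induction therefore closes with $\delta=\min\{1/10,\,B/(2n)\}$.

Finally, take $L=\lfloor\min\{\log_2(A-1),H/2\}\rfloor$, which is at least $\frac14\min\{\ln A,H\}$. ∎

### H. Proof of Proposition 3

Again it suffices to show that $\beta_k\le1/2$ for $k\le n$. By (3), whenever $\rho_k>0$,

$$\beta_k\le R_k(\star)^+/\rho_k. \tag{10}$$

**Arbitrary table.** Use Example 2 and the signs of Lemma 5, with

$$L=\big\lfloor\min\{p,\log_2(A-1),H/2\}\big\rfloor,\qquad\delta=\min\Big\{\frac1{10},\frac{\alpha B}{32n}\Big\}.$$

Since $p\le2\ln A$, we have $L\ge\frac15\min\{p,H\}$. Also $\ell\ge A/(3\cdot2^p)$, so $\ell^{1/p}\ge\alpha/4$.

By (9), $\beta_k\le1/2$ for $k\le T+1$. At least $\ell$ exits attain the maximum in $Y_T$. Since $H\ge40$, we have $B\ge H/5$, so Lemma 4 shows that each of these exits satisfies

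$$R_{T+1}(a)\ge B-\delta(T+1)\ge B/2.$$

By Lemma 1, $\rho_k\ge\alpha B/8$ for all $k>T$.

Now let $T+1<k\le n$, and suppose $\beta_j\le1/2$ for $j<k$. Because the noise is centered,

$$R_k(\star)=\sum_{j<k}(1-\beta_j)\big(Q_j(\star)-\mu\big)\le2\delta n.$$

Then (10) gives $\beta_k\le16\delta n/(\alpha B)\le1/2$, as required.

**Zero table.** Use Example 3 with $\delta=\min\{\mu/H,\ \alpha\mu/(32n)\}$, and write $v=bG_h$.

*Step 1: The parameters.* We have $h\ge3$. Concavity gives $G_k\ge kG_h/h$ for $k\le h$, so

$$\tfrac12(h-1)G_h\le\Sigma\le(h-1)G_h.$$

Hence $1\le t\le2$. Together with $\gamma^h\ge11/12$, this shows that

$$\tfrac32v\le\mu\le\tfrac52v,\qquad\mu\ge\frac H{100},\qquad r_\star\le\frac{2\mu}H\le\frac v{2h}\le\frac b2. \tag{11}$$

All rewards lie in $[0,1]$. At round $k$, the decoy and the late exits have the respective $Q$-values

$$v_k=bG_{\min\{k,h\}},\qquad v_k'=v_k/2+tbG_{\min\{(k-h)^+,h\}}.$$

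The difference $v'_j-v_j$ is negative for $2\le j\le h$ and increasing for $h\le j\le2h$. The choice of $t$ makes $\sum_{j=2}^{2h-1}(v_j'-v_j)=0$. All its partial sums are therefore nonpositive.

*Step 2: The decoy is played in rounds $2,\dots,2h$.* Since $u_0=0$, the policies $\pi_0$ and $\pi_1$ are uniform, and $V_1=b/2+r_\star/A$.

Let $2\le k\le2h+1$, and suppose only the decoy was played in rounds $2,\dots,k-1$. Then $V_{k-1}\ge(k-1)v/(2h)$, and (11) gives

$$R_k(\text{decoy})=\frac b2-\frac{r_\star}A>0,$$

$$R_k(\star)=\sum_{j=1}^{k-1}(r_\star+\gamma V_{j-1}-V_j)\le(k-1)r_\star-V_{k-1}\le0,$$

$$R_k(\text{late})=-\frac{r_\star}A+\sum_{j=2}^{k-1}(v_j'-v_j).$$

For $k\le2h$ the last expression is negative, so only the decoy is played in round $k$. For $k=2h+1$ it equals

$$\mu-v-\frac{r_\star}A\ge\frac\mu3-\frac{2\mu}H\ge\frac\mu4.$$

Hence $\rho_k\ge(A-2)^{1/p}\mu/4\ge\alpha\mu/8$ for every $k>2h$.

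*Step 3: The later rounds.* From round $2h$ on, every exit has $Q$-value at least $v$. Also $V_{2h}=v$, and $V_j\ge v$ implies $Q_{j+1}(\star)\ge(1-\gamma)\mu+\gamma v\ge v$. Thus $V_j\ge v$ for all $j\ge2h$.

For $k>2h$, the inequality $R_{2h+1}(\star)\le0$ gives

$$R_k(\star)\le\sum_{j=2h+1}^{k-1}\Big(\delta+\frac{\mu-V_j}H\Big)+\gamma(V_{2h}-V_{k-1})\le k\delta+\frac{\rho_k}H.$$

The last step uses

$$\sum_{j=2h+1}^{k-1}(\mu-V_j)=R_k(\text{late})-R_{2h+1}(\text{late})\le\rho_k.$$

By (10), $\beta_k\le8n\delta/(\alpha\mu)+1/H\le1/2$ for $2h<k\le n$. Lemma 4 and $\mu\ge H/100$ complete the proof. ∎

## References

[1] T. Li, G. Peng, and Q. Zhu, "Blackwell online learning for Markov decision processes," arXiv:2012.14043, 2020.

[2] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, 1956.

[3] I. A. Kash, M. Sullins, and K. Hofmann, "Combining no-regret and Q-learning," *AAMAS*, 2020.

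[4] J. Liu, W. Li, and K. Wei, "On the convergence of policy mirror descent with temporal difference evaluation," arXiv:2509.18822, 2025.

[5] N. Burch, M. Moravčík, and M. Schmid, "Revisiting CFR+ and alternating updates," *Journal of Artificial Intelligence Research*, vol. 64, 2019.

[6] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm, "Convergence of regret matching in potential games and constrained optimization," arXiv:2510.17067, 2025.

[7] P. Dewasurendra and S. Jayawardhana, "Self-bounding regret matching+ in potential games and product-simplex optimization," arXiv:2608.17417, 2026.

[8] T. Lin, Q. Qian, Y. Shi, and J. Li, "Does regret matching converge in potential games?" arXiv:2612.30801, 2026.

[9] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, "Fast last-iterate convergence of learning in games requires forgetful algorithms," *NeurIPS*, 2024.

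[10] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[11] S. Hart and A. Mas-Colell, "A general class of adaptive strategies," *Journal of Economic Theory*, vol. 98, 2001.
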